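# A Complete Algorithm for Generic Identification with Outcome Bridge Functions in Proxy-Saturated Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the ID algorithm fails, the causal effect is not identified. Its proximal extensions, which use proxies of hidden confounders, come with no such guarantee. We prove one for a class of proximal models. Observed variables are categorical, hidden variables are parentless and otherwise unrestricted, and designated variables each have an outcome bridge function through their own proxy. The graph must be *proxy-saturated*, meaning that certain edges around the proxies are present. For one childless outcome with one proxy, this asks only that the proxy and its parents be parents of the outcome.

We give a polynomial time graphical algorithm for any joint intervention on variables other than proxies. When it succeeds, it identifies the effect under rank conditions on the observed law. When it fails, the effect is unidentified at almost every parameter value, provided proxies and hidden variables have sufficiently many states. For a common, sufficiently large number of observed states, the algorithm therefore characterizes generic identification. The proof constructs algebraically independent coordinates that determine the observed law.

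## 1. Introduction

Causal effects must often be inferred from data in which some confounders were not recorded. If the only assumption is a causal graph, the limits of such inference are known. The ID algorithm (Tian and Pearl, 2002) returns a formula whenever one exists (Shpitser and Pearl, 2006; Huang and Valtorta, 2006).

Proximal causal inference goes beyond these limits by using proxies of the hidden confounders. Its central object is the *outcome bridge function*, a transformation of a proxy that responds to the confounder in the same way as the outcome (Miao, Geng and Tchetgen Tchetgen, 2018). Shpitser, Wood-Doughty and Tchetgen Tchetgen (2023) combined bridge functions with the ID algorithm. They proved the resulting proximal ID algorithm sound, and left its completeness open.

Later work has supplied further sufficient conditions. Schott (2026) added treatment bridges and extended bridges to the algorithm, and noted that a completeness result was still missing. Guo, Wen and Shpitser (2026) treated front-door graphs with a confounded mediator. A separate approach restricts the hidden variable enough to recover its joint law with the observed variables (Kuroki and Pearl, 2014; Allman et al., 2015). Guo, Ogburn and Shpitser (2025) compare the two approaches. To our knowledge, none of this work determines which effects a bridge assumption can identify in a general graph.

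We answer that question for a class of models. Following Miao, Shi and Tchetgen Tchetgen (2018) and Kallus, Mao and Uehara (2021), we assume that the bridge equation holds conditionally on the hidden variables, and place no bound on their complexity. The graph may have any number of hidden variables, treatments, and disjoint pairs consisting of a proxy and a bridged variable. It must satisfy three conditions, which require certain edges to be present. Control proxies need not be designated, since the algorithm finds them.

Our main result, Theorem 5, shows that one operation must be added to the ID algorithm, and that nothing else is needed. The operation cuts a set of variables in two at the edge between a proxy and its bridged variable, by solving a linear equation. If the resulting algorithm fails, and proxies and hidden variables have enough states, then almost every model has an observationally identical competitor with a different causal effect. This rules out every method of identification under the stated assumptions, whether or not it uses integral equations.

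The class contains the standard proximal graph and the proximal front-door graph. It does not contain the joint bridge assumptions of proximal g-computation, or models that limit the size of the hidden variables. We do not settle completeness for those models.

Section 2 defines the model, and Section 3 works through an example. Section 4 restates the ID algorithm in the form we need. Section 5 gives the new algorithm, the main theorem and its limits. Section 6 concludes. The general proofs are in the Appendix.

## 2. Notation and Illustration of Outcome Bridge Models

Let $\mathcal G$ be a directed acyclic graph with observed vertices $V$ and hidden vertices $H$. Hidden variables have no parents, are mutually independent, and may have arbitrary state spaces. Expectation over them is written $\mathbb E$.

Each $v\in V$ takes a value $x_v$ in a set of $d_v\ge2$ elements. Its *mechanism* $p_v$ is its conditional law given all its parents, and $\mathrm{pa}(v)$ denotes its observed parents. An intervention on $A\subseteq V$ deletes the mechanisms of $A$ and sets $x_A=a$. The resulting law of $Y\subseteq V\setminus A$ is $p(Y(a))$. We assume throughout that the observed law $p(V)$ is strictly positive.

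The *districts* of $V$ are the connected components obtained by joining vertices that share a hidden parent.

### 2.1 An Example of an Outcome Bridge Function

Suppose a hidden $U$ is a parent of $Z,A,W,Y$, and the other edges are $Z\to A\to Y\leftarrow W$. Assume that some function $b$ satisfies

$$p(y\mid a,u)=\sum_w b(y,w,a)\,p(w\mid u).$$

Averaging over the law of $U$ given $(a,z)$, and over its marginal law, gives

$$p(y\mid a,z)=\sum_w b(y,w,a)\,p(w\mid a,z),\qquad p(Y(a)=y)=\sum_w b(y,w,a)\,p(w).$$

If the matrix $p(w\mid a,z)$ has rank $d_W$ for each $a$, the first equation determines $b$. The second is the proximal g-formula. The rank condition concerns observed variables only, and nothing is assumed about the size of $U$.

### 2.2 The General Model

Fix a collection of disjoint *pairs* $(W,R)$ of observed vertices. In each pair, $W\to R$ and $W$ has at least one hidden parent. We call $W$ the *proxy* and $R$ the *bridged variable*. Either may be a vector represented by one vertex. The hidden parents of $R$ that are not parents of $W$ are called *ordinary* for $R$, and $\ell$ denotes their value.

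**Assumption 1 (outcome bridge function).** For each pair there is a bounded function $b(r,x_{\mathrm{pa}(R)},\ell)$ such that

$$\sum_w p_W\,p_R=\sum_w p_W\,b \tag{1}$$

for all values of the arguments other than $w$.

The function $b$ may be negative. It may depend on $w$ and on the ordinary hidden parents, but not on the hidden parents of $W$.

**Assumption 2 (proxy saturation).**

* (S1) Every parent of $W$, observed or hidden, is a parent of $R$.
* (S2) Every child of $R$ in the district of $R$ is a child of $W$.
* (S3) If distinct pairs $(W,R)$ and $(W',R')$ lie in one district, then $W\to R'$ or $W'\to R$.

These conditions only require edges to be present, so they say that certain exclusion restrictions are *not* assumed. With a single pair and a childless $R$, only (S1) remains. Proxies may have further children, including treatments. A causal model satisfying Assumptions 1 and 2 is a *bridge model*.

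By (1), adding $(1-\sum_r b)/d_R$ to $b$ gives another bridge function. We therefore take $\sum_r b=1$. With $\rho=p_W(p_R-b)$, Assumption 1 becomes

$$p_W\,p_R=p_W\,b+\rho,\qquad \sum_w\rho=\sum_r\rho=0. \tag{2}$$

By (S1), $\rho$ is a function of $r$ and the parents of $R$.

To define genericity, fix finite hidden state spaces. Let $\theta$ list the laws of the hidden variables, the mechanisms of the variables that are not bridged, and $(b,\rho)$ for each pair. The summation constraints define a real affine space $\Theta$. Let $\Theta_+$ be the nonempty open subset on which the listed laws and mechanisms, and all functions $p_Wb+\rho$, are positive. By (2), $\Theta_+$ parameterizes exactly the positive bridge models with these state spaces. "Almost every" refers to Lebesgue measure on $\Theta_+$.

An effect is *identified at* $\theta$ if it has the same value in all bridge models with the same observed law as $\theta$, whatever their hidden state spaces.

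## 3. The Proximal Napkin Criterion

The following variant of the napkin graph (Pearl and Mackenzie, 2018) shows how reweighting and bridge equations work together. Its edges are

$$C\to M\to A\to Y\leftarrow W,\qquad U\to C,A,W,Y,\qquad L\to C,Y,$$

where $U$ and $L$ are hidden. The only pair is $(W,Y)$, so $L$ is ordinary. No variable has been measured for the purpose of serving as a control proxy. Define

$$q(y,w,a\mid m)=\sum_c p(c)\,p(y,w,a\mid m,c).$$

**Theorem 1 (proximal napkin criterion).** *Suppose Assumption 1 holds and, for each $a$, the matrix $q(w,a\mid m)$ indexed by $(m,w)$ has rank $d_W$. Then*

$$q(y,a\mid m)=\sum_w\beta(y,w,a)\,q(w,a\mid m)$$

*has a unique solution $\beta$, and $p(Y(a)=y)=\sum_w\beta(y,w,a)\,p(w)$.*

*Proof.* Dividing the observed law by $p(m\mid c)$ and summing over $c$ gives $q=\mathbb E[p_A\,p_W\,p_Y]$. Put $\beta=\mathbb E[b(y,w,a,L)]$. The factors $p_A$ and $p_W$ do not involve $L$, so (1) shows that $\beta$ solves the equation. The rank condition gives uniqueness. Finally, $p(Y(a)=y)=\sum_w\mathbb E[p_W\,p_Y]=\sum_w\beta\,p(w)$. ∎

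Thus $M$ acts as a control proxy in the reweighted law. If the edge $C\to Y$ is added, this derivation breaks down, although the effect would still be identified if $U$ were observed. Theorem 5 will show that, for a proxy with enough states, no other derivation can replace it.

## 4. The ID Algorithm

We work with a mixed graph on $V$, the *bridge graph*. It keeps the directed edges between observed vertices. To obtain its bidirected edges:

1. For each pair, delete the edges into $R$ from the hidden parents of $W$.
2. Join any two observed vertices that still share a hidden parent.
3. Add $W\leftrightarrow R$ for each pair.

A nonempty set $B\subseteq V$ is *connected* if it is connected by bidirected edges with both ends in $B$. The *districts* of a set are its maximal connected subsets. A *sink* of $B$ is a member with no child in $B$. The *scope* of $B$ is $\mathrm{sc}(B)=B\cup\mathrm{pa}(B)$.

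Call $B$ *whole* if it contains the proxy of each of its bridged variables. A whole set has the same districts as in the usual latent projection, because every deleted connection to $R$ can be routed through $W$.

Define the kernel $Q[B]$, a function of $x_{\mathrm{sc}(B)}$, as the expectation of a product of the following factors:

* $p_Wb+\rho$ for each pair contained in $B$;
* $b$ for each bridged variable in $B$ whose proxy is outside $B$;
* $p_v$ for each remaining $v\in B$.

Factors in different districts share no hidden variable. Together with the summation constraints, this gives

$$Q[B]=\prod_{D\text{ a district of }B}Q[D],\qquad \sum_{x_s}Q[B]=Q[B\setminus s]\quad(s\text{ a sink of }B). \tag{3}$$

These identities hold in every bridge model and at every $\theta\in\Theta$.

For whole $B$, the kernel $Q[B]$ is the law of $B$ under intervention on all other observed variables. It is positive, since $Q[B]\ge Q[V]=p(V)$. The kernels of its districts can be computed from it: each is the product, over the members of the district, of the conditionals of $Q[B]$ along a topological order (Tian and Pearl, 2002).

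For connected $T\subseteq B$, let $\langle T\rangle_B$ be the largest connected set between $T$ and $B$ whose sinks all lie in $T$. It exists because such sets are closed under union. Call $T$ *intrinsic in $B$* if $\langle T\rangle_B=T$. We omit $B$ when $B=V$. The terminology follows Richardson et al. (2023).

**Lemma 2.** *Let $T\subseteq B$ be connected, and let $S$ be intrinsic in $B$.*

*(a) One obtains $\langle T\rangle_B$ from $B$ by repeatedly passing to the district containing $T$ and deleting sinks outside $T$.*

*(b) If $T\subseteq S$, then $\langle T\rangle_B\subseteq S$.*

*(c) If $s$ is a sink of $S$, every district of $S\setminus s$ is intrinsic in $B$.*

*(d) If $(W,R)$ is a pair with $R\in S$ and $W\in B$, then $W\in S$.*

The operations in (a) preserve wholeness. Hence the kernel of every intrinsic set is computable from $p(V)$.

Now let $A$ and $Y\neq\emptyset$ be disjoint subsets of $V$, with no proxy in $A$. Let $Y^*$ consist of $Y$ and its observed ancestors along directed paths avoiding $A$. This set is whole, and

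$$p(Y(a))=\sum_{x_{Y^*\setminus Y}}\ \prod_{D\text{ a district of }Y^*}Q[D]\ \Big|_{x_A=a}. \tag{4}$$

The ID algorithm succeeds exactly when every district in (4) is intrinsic.

## 5. The Bridge ID Algorithm

### 5.1 The Proximal Step

A pair $(W,R)$ contained in a connected set $B$ is *clean in $B$* if $R$ is the only child of $W$ in $B$. In that case $R$ is a sink of $B$, by (S2). By (S3), the proxy of every other pair in $B$ is a parent of $R$. So $B$ has at most one clean pair.

A clean pair *splits* $B$ if deleting $W\leftrightarrow R$ disconnects $B$. Write $B_W$ and $B_R$ for the parts containing $W$ and $R$. Only the factor of the pair involves $w$, and $\rho$ sums to zero over $w$. Once $\rho$ is dropped, the two parts share no hidden variable. Therefore

$$\sum_w Q[B]=\sum_w Q[B_R]\,Q[B_W]. \tag{5}$$

A *control set* for $(W,R)$ is an intrinsic set $B$, split by this pair, for which

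$$Z_B=\mathrm{sc}(B_W)\setminus\mathrm{sc}(B_R)$$

is nonempty. The members of $Z_B$ play the role of control proxies. Varying them changes the coefficients $Q[B_W]$ in (5) but leaves the unknown $Q[B_R]$ fixed.

The *rank condition* for $B$ requires that the matrix $Q[B_W]$, indexed by $(x_{Z_B},w)$, have rank $d_W$ at every value of its other arguments. The set $B_W$ is a district of $B\setminus R$, so it is intrinsic by Lemma 2(c). The rank condition is therefore a property of the observed law.

A set $S$ is *resolved* for $(W,R)$ if $R\in S$ and $S$ is intrinsic in $B_R$ for some control set $B$ for that pair.

**Lemma 3.** *If $S$ is resolved through a control set that satisfies the rank condition, then $Q[S]$ is computable from $p(V)$.*

There may be exponentially many control sets, but few need to be examined.

**Lemma 4.** *Let $S$ be connected, with $R\in S$ and $W\notin S$. Put $B^0=\langle S\cup W\rangle$. If $S$ is resolved for $(W,R)$, it is resolved through $B^0$ or through $\langle B^0\cup k\rangle$, for some vertex $k$ joined to $B^0$ by a bidirected edge.*

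### 5.2 The General Case

Call a pair *expendable* for the query $p(Y(a))$ if $W\in Y^*\setminus Y$ and $R$ is the only child of $W$ in $Y^*$. An expendable pair is clean in its district of $Y^*$, so each district has at most one.

> **The bridge ID algorithm.** For each district $D$ of $Y^*$:
>
> 1. If $D$ is intrinsic, compute $Q[D]$.
> 2. Otherwise, check that $D$ is split by an expendable pair $(W,R)$, that $D_W$ is intrinsic, and that $D_R$ is resolved. If so, replace $Q[D]$ in (4) by $Q[D_R]\,Q[D_W]$.
> 3. If that check does not pass, fail.
>
> If no district fails, return (4) with these replacements.

**Theorem 5 (soundness and completeness).** *Suppose Assumptions 1 and 2 hold. Let $A$ and $Y\ne\emptyset$ be disjoint subsets of $V$, with no proxy in $A$. Whether the algorithm succeeds can be decided in time polynomial in the size of $\mathcal G$. There is an integer $N$, depending only on the graph, the pairs and the observed state spaces, for which the following hold.*

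*(a) Suppose the algorithm succeeds. Its output equals $p(Y(a))$ in every bridge model whose observed law satisfies the rank conditions of the control sets used. These conditions hold for almost every $\theta$ if each hidden variable has at least $N$ states and each set $Z_B$ used contains a variable with at least $d_W$ states.*

*(b) Suppose the algorithm fails. Assume that each hidden variable has at least $N$ states, and that each proxy has at least $3^n$ states, where $n$ is the size of its district. Then for almost every $\theta$ and all $a,y$, the values of $p(Y(a)=y)$ over parameters in $\Theta_+$ with the same observed law as $\theta$ contain an open interval around its value at $\theta$.*

*In particular, suppose all observed variables have the same number $d\ge3^{|V|}$ of states and all hidden variables have at least $N$. Then $p(Y(a))$ is identified at almost every $\theta$ if the algorithm succeeds, and at almost no $\theta$ if it fails.*

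We record some consequences. The negative statements assume the state space bounds of part (b).

*The standard graph.* In Section 2.1, $D=\{W,Y\}$ and $\{Z,A,W,Y\}$ is a control set. The algorithm returns the proximal g-formula. If $W\to A$ is added, the pair is clean in no intrinsic set, because each intrinsic set containing $Y$ contains $A$. The effect is then generically unidentified.

*The proximal front-door graph.* Take the graph of Shpitser, Wood-Doughty and Tchetgen Tchetgen (2023, Figure 2(d)) within a level of its baseline covariate. The district $\{Z,W,Y\}$ splits into $\{Z,W\}$ and $\{Y\}$. The first set is intrinsic, and the second is resolved through $\{Z,A,W,Y\}$. The algorithm recovers their formula.

*The proximal napkin graph.* The set $\{A,W,Y\}$ is a control set with $Z_B=\{M\}$, which gives Theorem 1. After adding $C\to Y$, the district is $\{C,W,Y\}$. It is not intrinsic, and $W\leftrightarrow Y$ lies on a cycle in it. The effect is generically unidentified.

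*Queries that retain the proxies.* If $Y$ contains every proxy, no pair is expendable. Bridge functions then generically identify nothing beyond what the ID algorithm identifies. So additional assumptions, such as the extended bridge functions of Schott (2026), are necessary to go further for these queries.

### 5.3 Coordinates for the Observed Law

Part (b) follows from a description of everything the observed law can reveal. Call a set a *block* if it is intrinsic or resolved. An intrinsic set $B$ is *explained* if it is split by a pair and $B_R$ is resolved. For such a set, (5) expresses $\sum_wQ[B]$ through smaller blocks.

For connected $S$, define two spaces of functions of $x_{\mathrm{sc}(S)}$:

* $\mathcal M_S$ consists of the functions that sum to zero over each sink of $S$ separately.
* $\mathcal N_S$ consists of the members of $\mathcal M_S$ that also sum to zero over the proxy of the clean pair of $S$. If there is no clean pair, $\mathcal N_S=\mathcal M_S$.

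Put $\mathcal L_S=\mathcal N_S$ for explained blocks and $\mathcal L_S=\mathcal M_S$ for the others. Let $\Phi_S(\theta)$ be the orthogonal projection of $Q[S]$ onto $\mathcal L_S$. The collection $\Phi=(\Phi_S)$ over all blocks is a polynomial map on $\Theta$. So is $\psi(\theta)=p(Y(a)=y)$, defined by (4).

**Theorem 6 (free coordinates).** *Suppose Assumptions 1 and 2 hold.*

*(a) $\Phi(\theta)$ determines the observed law.*

*(b) Under the state space bounds of Theorem 5(b), the differential of $\Phi$ is surjective at almost every $\theta$. If the algorithm fails, the same is true of $(\Phi,\psi)$, for all $a,y$.*

When the rank conditions hold, Lemma 3 shows that the observed law also determines $\Phi$. The two are then equivalent descriptions, and by (b) the entries of $\Phi$ satisfy no polynomial equation.

Without pairs, this description is a form of the parameterization of Evans and Richardson (2019) and the dimension theorem of Evans (2018). Our proof borrows Evans's method of computing tangent directions at a specially chosen model, and the parity constructions of Shpitser and Pearl (2006). The new difficulty is that $b$ cannot depend on the hidden parents of $W$. We show that reserved contrasts of the proxy can substitute for this dependence whenever no control proxy is available.

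### 5.4 A Note on the Limits of the Characterization

Condition (S2) cannot simply be removed. Consider $Z\to R\to Y$ and $W\to R$, with a hidden parent of $W,R,Y$ and the pair $(W,R)$. The algorithm fails for $p(Y(r_0))$. Yet (1) gives

$$p(r,y\mid z)=\sum_w b(r,w,z)\,q(w,y\mid r),\qquad q=Q[\{W,Y\}].$$

Suppose $d_Y\ge d_W$ and $d_Z>d_W(d_R-1)$. Generically, the arrays $b(\cdot,\cdot,z)$ affinely span the space $\{\sum_rb=1\}$. Hence there are weights $\lambda_z$ with sum one such that

$$\sum_z\lambda_z\,p(r,y\mid z)=0\quad\text{for all }y\text{ and all }r\ne r_0.$$

Generically, the observed matrix $p(r,y\mid z)$ also has rank $d_W$ for each $r$. In every compatible model $q(\cdot,\cdot\mid r)$ then has rank $d_W$, which forces $\sum_z\lambda_zb(r,w,z)=\mathbf 1\{r=r_0\}$. So $p(Y(r_0)=y)=\sum_z\lambda_z\,p(r_0,y\mid z)$ is identified. The missing edge $W\to Y$ carries information that our algorithm does not use.

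The bound $3^n$ comes from our construction, and we do not claim it is sharp. Theorem 5(b) makes no assertion about proxies with fewer states. It also makes none about models in which the hidden variables are known to be small, or in which a proxy is assumed complete for them.

## 6. Conclusions

We have characterized generic identification in proxy-saturated outcome bridge models with categorical observed variables and sufficiently large state spaces. In these models, every generically identified effect of an intervention on non-proxies is obtained from the operations of the ID algorithm and at most one bridge equation per district of $Y^*$. The required control proxies can be found in polynomial time. The characterization remains open for graphs that are not saturated, and for bridge functions assumed jointly for several mechanisms.

## Appendix A. Proofs

### A.1 Graphical Lemmas

*Proof of Lemma 2.* (a) Neither operation removes a vertex of $\langle T\rangle_B$. When neither changes the current set, that set is connected and has all its sinks in $T$.

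(b) The set $S\cup\langle T\rangle_B$ is connected and its sinks lie in $S$. Hence it equals $S$.

(c) Let $K$ be a district of $S\setminus s$. By (b), $\langle K\rangle_B\subseteq S$. This set cannot contain $s$, which would be a sink outside $K$. It is thus a connected subset of $S\setminus s$ containing $K$, and equals $K$.

(d) The set $S\cup W$ is connected, and $W$ is not one of its sinks. ∎

**Lemma 7.**

*(a) A set resolved for $(W,R)$ contains the proxy of each of its bridged variables other than $R$. It has no clean pair.*

*(b) If $s$ is a sink of a block $S$, every district of $S\setminus s$ is a block.*

*(c) Let $B$ be intrinsic and split by $(W,R)$. If $B_R$ is contained in a set resolved for this pair, then $B_R$ is resolved.*

*Proof.* (a) Let $S$ be resolved through $B$, and let $R'\in S$ be another bridged variable. Its proxy $W'$ lies in $B$ by Lemma 2(d). It lies in $B_R$ because $W'\leftrightarrow R'$, and then in $S$ by Lemma 2(d). Since $(W,R)$ is clean in $B$, we have $W'\to R$. So $(W',R')$ is not clean in $S$.

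(b) For intrinsic $S$ this is Lemma 2(c). If $S$ is resolved through $B$, each district $K$ of $S\setminus s$ is intrinsic in $B_R$. If $R\in K$, then $K$ is resolved. Otherwise, $\langle K\rangle\subseteq B$ by Lemma 2(b), and $\langle K\rangle$ omits the sink $R$. Being connected, it lies in $B_R$. Hence $\langle K\rangle=\langle K\rangle_{B_R}=K$.

(c) Let $B_R\subseteq B'_R$ for a control set $B'$, and put $F=\langle B_R\rangle_{B'_R}$. Then $F\subseteq\langle B_R\rangle\subseteq B$. The set $F$ is connected, contains $R$ and omits $W$. Therefore $F=B_R$. ∎

*Proof of Lemma 4.* Let $S$ be resolved through $B$. Every intrinsic $B'$ with $S\cup W\subseteq B'\subseteq B$ is split by the pair, with parts $B'\cap B_W$ and $B'\cap B_R$. Moreover, $S$ is intrinsic in $B'_R$. So it suffices to find such a $B'$ among the stated candidates with $Z_{B'}\neq\emptyset$.

By Lemma 2(b), $B^0\subseteq B$. Suppose $Z_{B^0}=\emptyset$. Then $\mathrm{sc}(B^0_W)\subseteq\mathrm{sc}(B_R)$, so $B^0_W\ne B_W$. Choose $k\in B_W\setminus B^0$ joined to $B^0_W$ by a bidirected edge, and put $B'=\langle B^0\cup k\rangle\subseteq B$.

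If $k$ had a child in $B'$, all sinks of $B'$ would lie in $B^0$. This is impossible because $B^0$ is intrinsic. So $k$ is a sink of $B'$ lying in $B'_W$, and $k\in Z_{B'}$. ∎

### A.2 Computing the Kernels

*Proof of Lemma 3.* The kernels of the intrinsic sets $B$ and $B_W$ are computable. Under the rank condition, (5) determines $Q[B_R]$.

Now follow the operations of Lemma 2(a) from $B_R$ to $S$. Deleting a sink is a summation. At any intermediate set $T$, the vertex $R$ is a sink and $T\setminus R$ is whole. Thus $Q[T\setminus R]=\sum_rQ[T]$ is positive, and its district kernels are computable. Every district of $T$ that omits $R$ is a district of $T\setminus R$. Dividing $Q[T]$ by their kernels gives the kernel of the district of $R$. ∎

*Proof of Theorem 6(a).* Take two parameters with the same $\Phi$. We show by induction on $|S|$ that they have the same $Q[S]$ for every block $S$. Let $\Delta$ be the difference of the two kernels.

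By (3), Lemma 7(b) and the induction hypothesis, $\Delta$ sums to zero over each sink. If $S$ is explained, $\Delta$ also sums to zero over $w$, by (5), since $S_R$ and $S_W$ are smaller blocks. Thus $\Delta\in\mathcal L_S$. Its projection onto $\mathcal L_S$ vanishes, so $\Delta=0$.

The districts of $V$ are intrinsic, and $p(V)$ is the product of their kernels. ∎

### A.3 A Family of Special Parameters

We will show that certain polynomials on $\Theta$ are nonzero by evaluating them at special points. These points need not lie in $\Theta_+$.

A *gadget* on a connected set $D$ starts with a partition of $D$ into *units*. There are two kinds.

* In a *plain* gadget, each pair contained in $D$ is one unit. All other vertices are single units.
* A *direct* gadget is available when $D$ has a clean pair that does not split it. The two members of this pair are then single units, and the other units are as before.

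In both cases the units are connected by bidirected edges other than the edges $W\leftrightarrow R$ of pairs. Choose a spanning tree of the units from these edges. For each tree edge, place a uniform random sign in a hidden variable that gives rise to it. All signs, across all gadgets, are independent. The *sign of a unit* is the product of the signs on its tree edges.

For each $v\in D$, choose a function $\kappa_v(x_v,x_{\mathrm{pa}(v)})$ that sums to zero over $x_v$. When a pair is one unit, we require $\kappa_R$ not to depend on $w$. The *value* of the gadget is $g=\prod_{v\in D}\kappa_v$.

To build a parameter, begin with functions $\pi_v(x_v,x_{\mathrm{pa}(v)})$ that sum to one over $x_v$. Set $p_v=\pi_v$, or $b=\pi_R$ for a bridged variable, and set $\rho=0$. Then, for each unit of each gadget, with sign $\sigma$:

* if the unit is a single vertex $v$, add $\sigma\kappa_v$ to $p_v$, or to $b$ if $v$ is bridged;
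* if the unit is a pair, add $\sigma\kappa_W\kappa_R$ to $\rho$.

All summation constraints hold. By the definition of the bridge graph, each function depends only on the hidden variables it is allowed to depend on.

**Lemma 8.**

*(a) At such a parameter,*

$$Q[S]=\sum_\Gamma\ \prod_{\gamma\in\Gamma}g_\gamma\prod_{v\in S\text{ not covered by }\Gamma}\pi_v, \tag{6}$$

*where $\Gamma$ ranges over families of gadgets on pairwise disjoint subsets of $S$.*

*(b) The values of plain gadgets on $D$ span $\mathcal N_D$. When direct gadgets are available, their values span $\mathcal M_D$.*

*Proof.* (a) Expand the product defining $Q[S]$. A term selects some of the units of each gadget, and uses each vertex of $S$ once. If it selects a nonempty proper subset of the units of a gadget, some tree edge has exactly one selected end. The sign on that edge makes the expectation zero. In all other terms each sign that occurs is squared.

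(b) Every value lies in the stated space. For the converse, identify each state space with a cyclic group. Say that $v\in D$ *can read* a parent $u$ if $\kappa_v$ is allowed to depend on $x_u$. The variables in $\mathrm{sc}(D)$ that no vertex can read are exactly those over which members of the stated space must sum to zero. The complexification of that space is therefore spanned by the characters $\prod_u\chi_u$ that are nontrivial at those variables.

We write such a character as a product of admissible factors. Give each $v\in D$ a nontrivial character $\chi'_v$ of its own variable, taking $\chi'_v=\chi_v$ if no vertex can read $v$. Put $\chi'_u=1$ for $u\notin D$. For each $u$ that can be read, multiply the factor of one reader by $\chi_u/\chi'_u$. Each factor sums to zero over its own variable, and their product is $\prod_u\chi_u$. Expanding the factors into real and imaginary parts gives the claim. ∎

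We may multiply the term of one unit of a gadget by a scalar *switch*. A gadget is *dormant* if its switch is zero, and *active* otherwise. By (6), differentiating with respect to the switch of a dormant gadget on $D$, with value $g$, gives a direction in $\Theta$ along which

$$\delta Q[S]=\mathbf 1\{D\subseteq S\}\;g\;Q[S\setminus D]. \tag{7}$$

Each construction below uses finitely many gadgets, and there are finitely many queries. We choose $N$ large enough for a hidden variable to carry all the signs in any of these constructions. Unused hidden states receive probability zero.

### A.4 Directions That Pass Through a Proxy

For each $v$, fix a function $\varphi_v(x_v)$ that sums to zero and vanishes nowhere. Fix also a number $\tau\ne0$.

A *carrier* for the pair $(W,R)$ is an active plain gadget on a connected set that contains $W$ and omits $R$. Its factor at $W$ is $\tau e(w)$. Its factor at any other vertex $v$ is $\varphi_v$ times a function of the parents of $v$. The vectors $e$ of the different carriers for a pair are chosen orthonormal, and orthogonal to both the constants and $\varphi_W$.

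We will use at most $3^{n-2}+1$ carriers per pair, so this choice is possible when $d_W\ge3^n$. In Sections A.4 and A.5, all active gadgets are carriers, and each $\pi_v$ equals $1/d_v$ plus $\varphi_v$ times a function of the parents.

**Lemma 9.** *Let $B$ be whole, connected and split by $(W,R)$. Suppose the parameter contains a carrier on $B_W$ with value $\tau e(w)h$. Suppose it also contains a dormant plain gadget on $B_R$, switched at $R$, whose factors do not involve $w$ and whose value is $g$. Then there is a direction along which*

$$\delta Q[S]=\mathbf 1\{B\subseteq S\}\,\frac{gh}{d_W}\,Q[S\setminus B] \tag{8}$$

*for every $S$, except possibly those that contain $R$ and omit $W$. For these, $\delta Q[S]=0$ unless $B_R\subseteq S$.*

*Proof.* Let $\sigma_R$ and $\kappa_R$ be the sign and factor of $R$ in the dormant gadget. Let $\sigma_W$ be the sign of $W$ in the carrier. Change only $b$ and $\rho$ for this pair, by

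$$\delta b=\sigma_R\,\kappa_R\,e(w)/\tau,\qquad \delta\rho=\frac{\mu}{d_W}-p_W\,\delta b,\qquad\text{where }\mu=\sum_wp_W\,\delta b.$$

Here $\delta b$ sums to zero over $r$, and $\delta\rho$ sums to zero over both $r$ and $w$. So this is a direction in $\Theta$. Along it, the factor $p_Wb+\rho$ changes by $\mu/d_W$.

By the orthogonality conditions, $\mu$ equals $\sigma_R\sigma_W\kappa_R$ plus terms that come from dormant gadgets containing $W$. The latter terms contribute nothing to any kernel, because those gadgets remain switched off.

For $S$ containing the pair, argue as in Lemma 8(a). The sign $\sigma_W$ forces the selection of every other unit of the carrier, and $\sigma_R$ does the same for the gadget on $B_R$. This proves (8). If $R\notin S$, nothing changes. If $R\in S$ and $W\notin S$, the sign $\sigma_R$ still forces $B_R\subseteq S$. ∎

**Lemma 10.** *There is a finite collection of gadgets, with at most $3^{n-2}$ carriers per pair, that has the following property at every parameter of the above form that contains it. For each block $B$ and each $f\in\mathcal L_B$, there is a direction with $\delta Q[B]=f$, and with $\delta Q[S]=0$ whenever $S\not\supseteq B$ and $S$ is a block or a whole set.*

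*Proof.* By Lemma 8(b) and (7), dormant plain gadgets provide every $f\in\mathcal N_B$. This settles explained blocks and blocks without a clean pair. By Lemma 7(a), the latter include all resolved sets. If the clean pair does not split $B$, dormant direct gadgets provide all of $\mathcal M_B$.

There remains an intrinsic $B$, split by $(W,R)$, with $B_R$ not resolved. The space $\mathcal M_B$ is the sum of $\mathcal N_B$ and the members of $\mathcal M_B$ that do not involve $w$. We must provide the latter.

The set $B$ is not a control set, since otherwise $B_R$ would be resolved. Hence

$$\mathrm{sc}(B)=\mathrm{sc}(B_R). \tag{9}$$

In particular, every vertex of $B_W$ has a child in $B_R$. Let $I$ be the set of sinks of $B_R$ that have a child in $B_W$. The sinks of $B$ are then the sinks of $B_R$ outside $I$.

For each $J\subseteq I$, take a carrier on $B_W$ with

$$h_J=\prod_{v\in B_W\setminus W}\varphi_v\ \prod_{s\in J}\varphi_s .$$

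Each factor $\varphi_s$ is assigned to a child of $s$ in $B_W$. That child is not $W$, since (S1) would then make $s$ a parent of $R$. These carriers are indexed by the disjoint sets $(B_W,J)$. Each vertex of the district other than $W$ and $R$ lies in $B_W$, in $J$, or in neither, so at most $3^{n-2}$ carriers are needed over all $B$.

By Lemma 9, we obtain $\delta Q[B]=gh_J/d_W$. The argument of Lemma 8(b) shows that the available values $g$ span the functions of $x_{\mathrm{sc}(B_R)\setminus W}$ that sum to zero over each sink of $B_R$.

Let $\mathcal C_s$ be the hyperplane of functions of $x_s$ with sum zero. Since $\varphi_s$ is nonconstant and vanishes nowhere, $\varphi_s\mathcal C_s$ is a different hyperplane. Thus $\mathcal C_s+\varphi_s\mathcal C_s$ contains all functions of $x_s$. Taking tensor products over $s\in I$, the functions $g\prod_{s\in J}\varphi_s$ span all functions of $x_{\mathrm{sc}(B_R)\setminus W}$ that sum to zero over each sink of $B$. By (9), this is the required space. The remaining factor $\prod_{v\in B_W\setminus W}\varphi_v$ vanishes nowhere and involves no sink of $B$, so multiplication by it maps this space onto itself.

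Finally, (8) gives the required vanishing for every whole $S$. It does so for every block too, apart from those containing $R$ but not $W$. By Lemmas 2(d) and 7(a), such a block is resolved for $(W,R)$. By Lemma 7(c), it does not contain $B_R$. So its kernel is unchanged, by the last assertion of Lemma 9. ∎

### A.5 Proof of Theorem 6(b)

Order the blocks by size. Lemma 10 gives directions on which the differential of $\Phi$ is block triangular with identity diagonal blocks. So the differential is surjective at one point of $\Theta$. Some maximal minor is then a nonzero polynomial, and surjectivity holds almost everywhere.

Suppose now that the algorithm fails at a district $D$ of $Y^*$. It suffices to find one parameter as in Lemma 10, and one direction at it, with

$$\delta\psi\ne0,\qquad \delta Q[S]=0\ \text{ for every block }S\subseteq Y^*. \tag{10}$$

Indeed, we can then cancel $\delta\Phi_B$ for the blocks $B\not\subseteq Y^*$, in order of size, using Lemma 10. These corrections change no block inside $Y^*$. They do not change the kernel of the whole set $Y^*$ either. The result is a direction with $\delta\Phi=0$ and $\delta\psi\ne0$. Hence $(\Phi,\psi)$ has surjective differential at that parameter, and so almost everywhere.

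*Choice of a direction.* One of four cases holds. In each we specify a set $T$.

1. $D$ has no expendable pair. Put $T=D$.
2. $D$ has an expendable pair that does not split it. Put $T=D$.
3. The expendable pair splits $D$, and $D_W$ is not intrinsic. Put $T=D_W$.
4. The expendable pair splits $D$, and $D_R$ is not resolved. Put $T=D$.

Let $F=Y^*$ in cases 1–3, and $F=Y^*\setminus W$ in case 4. For each $u\in F\setminus Y$, choose a child $c(u)\in F$. In case 4 this is possible by (S1). If $u$ is the proxy of a pair that is not expendable, choose a child other than its bridged variable. For $v\in F$, put

$$\kappa_v=\varphi_v\prod_{u:\,c(u)=v}\varphi_u .$$

Then

$$\sum_{x_{F\setminus Y}}\ \prod_{v\in F}\kappa_v=\prod_{v\in Y}\varphi_v(y_v)\prod_{u\in F\setminus Y}\ \sum_{x_u}\varphi_u(x_u)^2\ \ne\ 0. \tag{11}$$

Set $\pi_v=1/d_v+t\kappa_v$ for $v\in Y^*\setminus T$, and $\pi_v=1/d_v$ otherwise. To the gadgets of Lemma 10 add the following, built from these $\kappa_v$.

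* In cases 1 and 3, add a dormant plain gadget on $T$ and use (7).
* In case 2, add a dormant direct gadget on $T$ and use (7).
* In case 4, add a dormant plain gadget on $D_R$ and one more carrier on $D_W$, and use Lemma 9.

Every pair that forms one unit in these gadgets is non-expendable. The factor of its bridged variable therefore does not involve its proxy, as required.

*The effect changes.* In each case,

$$\delta\psi=\sum_{x_{F\setminus Y}}Q[Y^*\setminus T]\prod_{v\in T\cap F}\kappa_v .$$

In case 4 the sum over $w$ has cancelled the factor $1/d_W$, since $W$ has no other child in $Y^*$.

The right side is a polynomial in $(t,\tau)$. At $\tau=0$, formula (6) gives $Q[Y^*\setminus T]=\prod_{v\in Y^*\setminus T}\pi_v$. The coefficient of $t^{|Y^*\setminus T|}$ is then (11). So the polynomial is nonzero, and we can choose $t$ and $\tau\ne0$ with $\delta\psi\ne0$.

*No block inside $Y^*$ changes.* Suppose a block $S\subseteq Y^*$ has $\delta Q[S]\ne0$. It is connected and meets $D$, so $S\subseteq D$. Note that $D$ is not a block: it is not intrinsic, and it is whole, whereas resolved sets are not.

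In cases 1 and 2, (7) forces $S=D$, a contradiction.

In case 3, $S\supseteq D_W$. If $R\notin S$, then $S=D_W$, which is whole and not intrinsic, and so is not a block. If $R\in S$, then $(W,R)$ is clean in $S$. By Lemma 7(a), $S$ must be intrinsic. But $D_W$ is a district of $S\setminus R$, so Lemma 2(c) makes it intrinsic, a contradiction.

In case 4, Lemma 9 forces $S=D$ or $S=D_R$. The set $D_R$ is not resolved by assumption, and is not intrinsic by Lemma 2(d). This is again a contradiction.

This establishes (10). ∎

### A.6 Proof of Theorem 5

*Running time.* Lemma 2(a) computes each set $\langle T\rangle_B$ in polynomial time. By Lemma 4, at most $|V|+1$ candidate control sets are needed for each district of $Y^*$. Each candidate can be checked in polynomial time.

*Part (a).* The proxy of an expendable pair is summed in (4) and occurs in only one district kernel. By (5), each replacement made by the algorithm leaves (4) unchanged. The resulting factors are computable from $p(V)$, by Section 4 and Lemma 3.

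For the generic validity of the rank conditions, let $B$ be a control set and let $Z\in Z_B$ have $d_Z\ge d_W$. Choose a matrix $K(w,z)$ of rank $d_W-1$ whose rows and columns sum to zero. The function

$$f=K(w,z)\prod_{v\in B_W\setminus\{W,Z\}}\varphi_v$$

lies in $\mathcal N_{B_W}$. By Lemma 8(b), it is a sum of values of plain gadgets on $B_W$. Take only these gadgets, all active, and take every $\pi_v$ uniform. Then (6) shows that $Q[B_W]$ is a positive constant plus $f$.

The row and column spaces of $K$ are orthogonal to the constants. Hence $Q[B_W]$ has rank $d_W$ as a matrix in $(z,w)$, at every value of its other arguments. Each of the finitely many rank requirements is thus witnessed by a minor that is a nonzero polynomial on $\Theta$. They all hold almost everywhere.

*Part (b).* By Theorem 6(b), for almost every $\theta\in\Theta_+$ and all $a,y$, the map $(\Phi,\psi)$ is a submersion at $\theta$. Since $\Theta_+$ is open, its image contains a neighborhood of $(\Phi(\theta),\psi(\theta))$. So for every sufficiently small $\varepsilon$, of either sign, some $\theta'\in\Theta_+$ satisfies

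$$\Phi(\theta')=\Phi(\theta),\qquad \psi(\theta')=\psi(\theta)+\varepsilon .$$

By Theorem 6(a), $\theta'$ and $\theta$ have the same observed law. The final statement of the theorem follows by combining (a) and (b). ∎
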